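\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A.\hspace{-0.7mm}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\viol}{\operatorname{viol}}

\title{Decentralized Multi-Task Stochastic Optimization\\ With a Near-Optimal Number of Vector Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ nodes minimizes the average of local stochastic convex costs. Each node has its own $d$-dimensional decision, and each edge carries a convex constraint. We determine, up to a logarithmic factor, how often neighbors must exchange vectors to solve this problem. For smooth constraints, we give an algorithm that uses $T$ samples per node, $O(S)$ rounds of scalar messages and $K$ exchanges of $O(d)$ bits. Its expected suboptimality is $O(T^{-1/2})$, and no constraint is ever violated at its output by more than $O(\log(nT)(1/S+1/K^2))$. This holds on every graph, for nonsmooth costs, and without Slater's condition. Accuracy $\epsilon$ thus takes $\widetilde O(\epsilon^{-1/2})$ exchanges, where the guarantee of Singh, Cao, Diggavi and Ba\c{s}ar requires order $\epsilon^{-4}$. The same communication suffices under two-point bandit feedback. We prove that both terms, $1/S$ and $1/K^2$, are necessary for arbitrary randomized algorithms, with no span assumption. For proximity constraints we obtain exactly feasible outputs, and the upper and lower bounds also match in the proximity radius.
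\end{abstract}

\section{Introduction}
In multi-task optimization over a network, neighboring nodes seek decisions that are related but need not coincide. Koppel, Sadler and Ribeiro \cite{KSR17} expressed this through one inequality constraint per edge and solved the resulting problem by a saddle-point method. Cao and Ba\c{s}ar \cite{CB20} quantized the messages, at the price of a residual error. Singh, Cao, Diggavi and Ba\c{s}ar \cite{SCDB21} removed that error by error-compensated compression. After $T$ iterations their method has suboptimality $O(T^{-1/2})$ and constraint violation $O(T^{-1/4})$, with constants polynomial in the network size. Every iteration sends a compressed vector over every edge, so this guarantee needs order $\epsilon^{-4}$ vectors per edge to bring both errors below $\epsilon$.

Compression shortens each message, but leaves open how many are needed. For nonsmooth \emph{consensus} problems the answer is of order $\epsilon^{-1}$: it is attained in \cite{LLZ20,SBBLM18}, and is optimal under a span assumption \cite{AS15,SBBLM18}. For deterministic convex programs that have Lagrange multipliers, Yu and Neely \cite{YN17} need $O(\epsilon^{-1})$ iterations. Other work on coupled tasks treats regularizers \cite{WWKS18,LKAF25}, subspace constraints \cite{NVC22} and affine constraints \cite{YNRG26}. The lower bounds of \cite{HCYY22,Tyu26} for compressed or bandwidth-limited optimization concern consensus and restricted classes of algorithms. The unconditional bound of \cite{AK20} grows logarithmically in $1/\epsilon$.

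The closest result to ours is centralized. For smooth costs and constraints, Zhang and Lan \cite{ZL22} use $O(\epsilon^{-1/2})$ gradient evaluations and $O(\epsilon^{-1})$ products with the constraint Jacobian. Their bounds depend on the optimal multipliers and on the Euclidean distance to the solution. In a network that distance is of order $\sqrt n$, and the multipliers can grow with $n$ or fail to exist. Passing to the maximum norm over nodes does not by itself help, since general smooth functions admit no acceleration in that norm \cite{GN15}. Sherman \cite{She17} overcame a related obstacle for linear constraints, at the rate $\widetilde O(\epsilon^{-1})$. We show that smooth \emph{pairwise} constraints admit full acceleration, on all edges at once, with only a logarithmic dependence on $n$.

Several ingredients come from earlier work. The outer averaging is Nesterov's, in the form used by level methods \cite{Lan15} and in \cite{ZL22}. Taking many local steps per round follows \cite{LLZ20}. The edge variables are virtual queues \cite{YN17} with optimistic updates \cite{RS13}. The multiplicative node weights, and the bound on movement by the logarithm of a weight, are adapted from Ene, Nguyen and Vladu \cite{ENV21}. Compressed tracking follows \cite{KSJ19,SCDB21}. The lower bound on exchanges combines the split chain of \cite{AS15,SBBLM18} with pointer chasing \cite{NW93}, which was used on networks in \cite{NDP11}.

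\subsection{Contributions}
We count three resources separately: samples, rounds, and those rounds in which vectors are sent. As in \cite{SCDB21}, a node either sees stochastic subgradients of its cost (\emph{sample feedback}) or sees two values of each sampled cost (\emph{bandit feedback}). The results are as follows.
\begin{itemize}
\item \emph{Sample feedback.} With smooth constraints, accuracy $\epsilon$ in the average cost and in every constraint takes $O(\epsilon^{-2})$ samples per node, $\widetilde O(\epsilon^{-1})$ rounds and $\widetilde O(\epsilon^{-1/2})$ vector exchanges (Theorem~\ref{thm:sample}). Each edge carries $\widetilde O(d\epsilon^{-1/2}+\epsilon^{-1})$ bits. The graph enters only through $\log n$.
\item \emph{Bandit feedback.} The communication is the same, and $O(d\epsilon^{-2})$ queries per node suffice (Theorem~\ref{thm:bandit}).
\item \emph{Lower bounds.} The numbers of rounds and of exchanges are optimal up to logarithms, in the worst case over networks and in high dimension. This holds for arbitrary randomized algorithms whose nodes know their expected costs exactly (Theorem~\ref{thm:lower}).
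\item \emph{Proximity constraints.} Suppose neighbors must be within distance $\rho$, in a domain of diameter $D$, and costs have gradient bound $G$. With $T$ samples, $S$ rounds and $K$ exchanges, the best worst-case suboptimality of an exactly feasible output is
\[
GD\,\min\Big\{1,\ \frac1{\sqrt T}+\frac{D}{\rho S}+\Big(\frac{D}{\rho K}\Big)^2\Big\}
\]
up to one logarithmic factor (Corollary~\ref{cor:prox} and Theorem~\ref{thm:lowerprox}).
\end{itemize}
In particular, the rate $T^{-1/2}$ needs only about $T^{1/4}$ vector exchanges. We do not prove that the logarithm is necessary. Our lower bounds count rounds and exchanges, and do not show that $dK$ bits in total are needed.

\subsection{Paper Organization}
Section~\ref{sec:form} states the problem and the communication model. Sections~\ref{sec:sample} and~\ref{sec:bandit} give the algorithm, the result and the analysis for each kind of feedback. Section~\ref{sec:lower} contains the lower bounds. The supporting lemmas are proved in the appendices.

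\section{Problem Formulation}\label{sec:form}
Let $([n],\mathcal E)$ be a simple undirected graph with $n\ge2$. Node $i$ chooses $x_i\in\X\subset\R^d$ and has expected cost $F_i(x_i)=\E f_i(x_i,\xi_i)$, where the law of $\xi_i$ is unknown. For an edge $e=\{i,j\}$ write $x_e=(x_i,x_j)$. The problem is
\begin{equation}\label{eq:prob}
\min_{x\in\X^n}\ F(x):=\frac1n\sum_{i=1}^nF_i(x_i)\qquad\text{subject to}\quad g_e(x_e)\le0\quad\text{for all }e\in\mathcal E.
\end{equation}
This is the problem of \cite{SCDB21}, with the objective divided by $n$. We assume it is feasible, and fix a solution $x^*$. An output $x\in\X^n$ is judged by
\[
\gap(x)=F(x)-F(x^*),\qquad \viol(x)=\max_{e}\,[g_e(x_e)]_+ .
\]
All norms are Euclidean. Both endpoints of $e$ know $g_e$ and the larger of their two degrees, denoted $\Delta_e$.

In a \emph{round}, every node may send a message to each neighbor. The next definition separates the rounds that can carry a vector from the others.

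\begin{definition}\label{def:KB}
A $(K,B)$-algorithm has $K$ designated rounds, called \emph{exchanges}, in which each message has at most $d^2$ bits. It may use any number of other rounds. Over all of those together, the traffic on any one edge, including its timing, takes at most $2^B$ possible values.
\end{definition}

The generous limit $d^2$ serves only to strengthen the lower bounds. Our algorithm needs about $5d$ bits per exchange, and its $B$ does not depend on $d$. It can also be run with any compression operator in the sense used in \cite{SCDB21}.

\begin{definition}[\cite{SCJ18}]\label{def:comp}
A random map $\mathcal C:\R^d\to\R^d$ is an $\omega$-compressor, $0<\omega\le1$, if $\E\|y-\mathcal C(y)\|^2\le(1-\omega)\|y\|^2$ for all $y$.
\end{definition}

\section{Optimization with few exchanges under Sample feedback}\label{sec:sample}

\subsection{Algorithm: Sample Feedback}
Let $K$ divide $S$ and let $S$ divide $T$. The $T$ \emph{steps} are grouped into $S$ equal \emph{blocks}, and the blocks into $K$ equal \emph{epochs}. A step uses one sample, a block uses two scalar rounds, and an epoch uses one exchange. With the constants $D,G,M$ of Section~\ref{sec:result}, put
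\[
\alpha_k=\frac kK,\qquad \theta_k=\frac2{k+1},\qquad \Gamma=GD\sqrt T,\qquad \eta=\frac{D}{2G\sqrt T}.
\]

\paragraph{Scalar messages.} Throughout epoch $k$, the constraint $g_e$ is replaced by its linearization at a point $z_e^k\in\X^2$ known to both endpoints:
\[
\ell_e^k(u_e)=g_e(z_e^k)+\ip{\nabla g_e(z_e^k)}{u_e-z_e^k}.
\]
To evaluate it, each endpoint $i$ rounds $\ip{\nabla_ig_e(z_e^k)}{u_i-z_i^k}\in[-MD,MD]$ down to a multiple of $MD/S$ and sends it, using $\lceil\log_2(2S+1)\rceil$ bits. Both then hold the same number $\hat\ell_e^k(u_e)$, and
\begin{equation}\label{eq:round}
0\le \ell_e^k(u_e)-\hat\ell_e^k(u_e)\le 2MD/S .
\end{equation}

\paragraph{Vector messages.} In an exchange, a node holding a vector $y$ sends any $q$ with
\begin{equation}\label{eq:quant}
\|y-q\|\le\tfrac16\max\{\|y\|,\,D/\sqrt K\}.
\end{equation}
Lemma~\ref{lem:track} shows that $\|y\|\le2D$. One way to meet \eqref{eq:quant} is to send the least scale $\sigma=2^jD/\sqrt K\ge\|y\|$ with $j\ge0$, and the point nearest to $y/\sigma$ in a $\frac1{12}$-net of the unit ball. Such a net exists with at most $25^d$ points, so this takes $5d+O(\log 2K)$ bits. Another way, as in \cite{HCYY22}, is to apply an $\omega$-compressor repeatedly to the residual until \eqref{eq:quant} holds. More than $m$ applications are needed with probability at most $36(1-\omega)^m$, so their expected number is at most $6/\omega$.

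\begin{algorithm}[ht]
\caption{Optimization on three time scales (at node $i$; $e$ ranges over its edges)}\label{alg}
\textbf{Initialize:} $u_i,\bar u_i,v_i,x_i,\hat v_i,\hat x_i$ at a common point $x^0\in\X$;\quad $w_i=\dfrac{\Gamma}{2D^2}$,\quad $\mu_e=\dfrac{\Gamma}{6M^2D^2\Delta_e}$,\quad $Q_e=0$.
\begin{algorithmic}[1]
\FOR{epoch $k=1,\dots,K$}
\STATE For $j=i$ and each neighbor $j$, set $\tilde z_j=(1-\theta_k)\hat x_j+\theta_k\hat v_j$ and $z_j^k=\Pi_\X(\tilde z_j)$.
\FOR{each of $S/K$ blocks}
\STATE (Scalar round) Set $c_e=\alpha_k\hat\ell_e^k(\bar u_e)$ and $\lambda_e=[Q_e+c_e]_+$.
\FOR{each of $T/S$ steps}
\STATE Draw a fresh $\xi_i$ and set $\tilde\gamma_i=\nabla f_i(u_i,\xi_i)$.
\STATE Let $\gamma_i$ be the projection of $\tilde\gamma_i$ on the ball of radius $G\sqrt T$. Replace $u_i$ by the minimizer over $u\in\X$ of
\begin{multline*}
\alpha_k\ip{\gamma_i}{u}+\frac{\|u-u_i\|^2}{2\eta}+\frac KT\,w_i\|u-v_i\|^2\\
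+\frac ST\sum_{e\ni i}\mu_e\Big(\alpha_k\lambda_e\ip{\nabla_ig_e(z_e^k)}{u}+M^2\|u-\bar u_i\|^2\Big).
\end{multline*}
\ENDFOR
\STATE Replace $\bar u_i$ by the mean of the points $u_i$ computed in this block.
\STATE (Scalar round) Set $c_e'=\alpha_k\hat\ell_e^k(\bar u_e)$ and $Q_e\leftarrow[Q_e+c_e']_+$.
\STATE If $Q_e>6MD$, set $Q_e\leftarrow0$ and $\mu_e\leftarrow2\mu_e$.
\ENDFOR
\STATE Let $v_i'$ be the mean of the points $u_i$ computed in this epoch.
\STATE Set $w_i\leftarrow w_i\big(1+\|v_i'-v_i\|^2/(2D^2)\big)$, then $v_i\leftarrow v_i'$, then $x_i\leftarrow(1-\theta_k)x_i+\theta_kv_i$.
\STATE (Exchange) Send all neighbors a vector $q_i$ satisfying \eqref{eq:quant} for $y_i=(x_i-\tilde z_i)/\theta_k$.
\STATE For $j=i$ and each neighbor $j$, set $\hat v_j\leftarrow\hat v_j+q_j$ and $\hat x_j\leftarrow\tilde z_j+\theta_kq_j$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} $x_i$.
\end{algorithm}

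The method is Algorithm~\ref{alg}. The objective in line 7 is an isotropic quadratic, so each step is one projection on $\X$. The exchange can share a round with the last scalar message of its epoch.

\paragraph{Role of the weights.} The error of the linearization on an edge is governed by the squared movement of $v_i$ at its two endpoints. The violation of the linearized constraint is governed by $Q_e$. A standard energy argument bounds only the sums of these quantities over the network, and so loses a power of $n$ on the worst edge. Here $w_i$ grows exponentially in the squared movement of node $i$, and $\mu_e$ grows exponentially in the violation accumulated on $e$. We show that the energy argument pays for this growth and bounds the sum of the weights by a polynomial. Every individual movement and violation is then logarithmic.

\subsection{Main Result: Sample Feedback}\label{sec:result}
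\begin{assumption}\label{a:X}
$\X$ is compact and convex, with diameter at most $D$.
\end{assumption}
\begin{assumption}\label{a:cvx}
Each $f_i(\cdot,\xi)$ is convex on a neighborhood of $\X$, and each $g_e$ is convex on a neighborhood of $\X^2$.
\end{assumption}
\begin{assumption}\label{a:grad}
For measurable choices of subgradients, $\E\|\nabla f_i(u,\xi_i)\|^2\le G^2$ for $u\in\X$, and $\|\nabla g_e\|\le M$ on $\X^2$.
\end{assumption}
\begin{assumption}\label{a:smooth}
Each $\nabla g_e$ is $L$-Lipschitz on $\X^2$.
\end{assumption}
The first three assumptions are those of \cite{SCDB21}, with uniform constants. The fourth holds for the quadratic proximity constraints used in that paper, and Corollary~\ref{cor:lip} dispenses with it. The algorithm does not need to know $L$ or $n$. Write
\[
\Lambda=\log_2(8n^2T).
\]

\begin{theorem}\label{thm:sample}
Under A.\ref{a:X}--A.\ref{a:smooth}, on any graph, Algorithm~\ref{alg} uses $T$ samples per node and $2S$ rounds, of which $K$ are exchanges. With the net quantizer it sends $O(dK+S\log 2S)$ bits per edge. Its output $x$ satisfies
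\begin{equation}\label{eq:gap}
\E\gap(x)\le\frac{9GD}{\sqrt T},
\end{equation}
and, on every sample path,
\begin{equation}\label{eq:viol}
\viol(x)\le\Lambda\Big(\frac{20MD}{S}+\frac{64LD^2}{K^2}\Big).
\end{equation}
\end{theorem}

Divisibility costs only constants, since $K,S,T$ can be rounded to powers of two. If the sample budget $T_0$ is smaller than $S$, run $T=S$ steps. In each, use $(T/T_0)\nabla f_i$ with probability $T_0/T$ and zero otherwise. This replaces $G$ by $G\sqrt{T/T_0}$, and gives \eqref{eq:gap} with $T_0$ in place of $T$ from $T_0$ samples in expectation.

\begin{corollary}[Nonsmooth constraints]\label{cor:lip}
Under A.\ref{a:X}--A.\ref{a:grad} alone, the same resources suffice for \eqref{eq:gap} and
$\viol(x)\le 20\Lambda MD/S+12\sqrt\Lambda\,MD/K$.
\end{corollary}
\begin{proof}
Run the algorithm with the Moreau envelopes $g_e^\nu(u)=\min_{u'\in\X^2}\{g_e(u')+\|u-u'\|^2/(2\nu)\}$. They are convex and $(1/\nu)$-smooth. On $\X^2$ they satisfy $\|\nabla g_e^\nu\|\le M$ and $g_e-\nu M^2/2\le g_e^\nu\le g_e$. In particular $x^*$ remains feasible. Take $\nu=\sqrt{128\Lambda}\,D/(MK)$.
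\end{proof}

\begin{corollary}[Proximity constraints]\label{cor:prox}
Let the constraints be $\|x_i-x_j\|\le\rho_e$, with all $\rho_e\ge\rho>0$, and let the domain and costs satisfy A.\ref{a:X}--A.\ref{a:grad}. With the same resources, the nodes can output a point that is always feasible and satisfies
\[
\E\gap(x)\le GD\Big[\frac9{\sqrt T}+29\Lambda\frac{D}{\rho S}+128\Lambda\Big(\frac D{\rho K}\Big)^2\Big].
\]
\end{corollary}
\begin{proof}
With $s=\|x_i-x_j\|$, let $g_e=(s^2-\rho_e^2)/(2\rho_e)$ for $s\le\rho_e$ and $g_e=s-\rho_e$ otherwise. Then $M=\sqrt2$ and $L=2/\rho$ are valid. Theorem~\ref{thm:sample} gives $\|x_i-x_j\|\le\rho_e+\delta$ with $\delta=\Lambda(29D/S+128D^2/(\rho K^2))$. Node $i$ outputs $x^0+\frac{\rho}{\rho+\delta}(x_i-x^0)$. This point is feasible. Each node has moved by at most $D\delta/\rho$, and $F_i$ is $G$-Lipschitz on $\X$.
\end{proof}

\subsection{Convergence analysis}
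\subsubsection{Preliminaries}
Let $u^t$ be the point computed in step $t$, using $\gamma^t$ drawn at $u^{t-1}$. Let $\bar u^s$ and $v^k$ be the means over block $s$ and epoch $k$. Let $x^k,y^k,q^k$ be the values at the end of epoch $k$. In a sum over $t$, the indices $s,k$ and the values $w_i,\mu_e,\lambda_e$ are those in force at step $t$. Initial weights carry the superscript $0$, and final weights the superscript $\mathrm f$.

\begin{fact}\label{fact:mean}
If $\bar u$ is the mean of $u^1,\dots,u^m$, then for all vectors $a,x$,
\[
\frac2m\sum_{t=1}^m\ip{u^t-a}{u^t-x}\ \ge\ 2\ip{\bar u-a}{\bar u-x}=\|\bar u-a\|^2+\|\bar u-x\|^2-\|a-x\|^2 .
\]
\end{fact}
\begin{fact}\label{fact:queue}
If $Q\ge0$, $\lambda=[Q+c]_+$ and $Q'=[Q+c']_+$, then $2\lambda c'\ge Q'^2-Q^2-(c'-c)^2$.
\end{fact}
Fact~\ref{fact:mean} is Jensen's inequality. Fact~\ref{fact:queue} and Lemmas~\ref{lem:node}--\ref{lem:track} are proved in Appendix~\ref{app:sample}.

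The analysis uses the costs in only two ways. Each $F_i$ is convex and $G$-Lipschitz on $\X$, and, conditionally on the past,
\begin{equation}\label{eq:oracle}
\E\|\tilde\gamma_i^t\|^2\le G^2,\qquad \E\ip{\tilde\gamma_i^t}{u_i^{t-1}-x_i^*}\ge F_i(u_i^{t-1})-F_i(x_i^*)-\beta .
\end{equation}
Here $\beta=0$. We keep $\beta$ for use in Section~\ref{sec:bandit}.

\subsubsection{Proof of Theorem~\ref{thm:sample}}
The resource counts follow from the description of the messages. For the error bounds, define
\begin{align*}
W_i&=\frac KT\sum_{t=1}^T2w_i\ip{u_i^t-v_i^{k-1}}{u_i^t-x_i^*},\\
W_e&=\frac ST\sum_{t=1}^T\mu_e\big\langle\alpha_k\lambda_e\nabla g_e(z_e^k)+2M^2(u_e^t-\bar u_e^{s-1}),\ u_e^t-x_e^*\big\rangle .
\end{align*}
At its minimizer $u_i^t$, the gradient of the objective in line 7 has nonpositive inner product with $u_i^t-x_i^*$. Sum these inequalities over $i$ and $t$. The terms containing $\eta$ telescope by the identity in Fact~\ref{fact:mean}, and we obtain
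\begin{equation}\label{eq:energy}
R+\sum_iW_i+\sum_eW_e\le\frac{nD^2}{2\eta}=n\Gamma,\qquad
R:=\sum_{i,t}\Big(\alpha_k\ip{\gamma_i^t}{u_i^t-x_i^*}+\frac{\|u_i^t-u_i^{t-1}\|^2}{2\eta}\Big).
\end{equation}
The next two lemmas hold on every sample path. Each bounds a term of \eqref{eq:energy} from below by a final weight, and a local error from above by the logarithm of that weight.

\begin{lemma}\label{lem:node}
For every node,
\[
W_i\ge D^2(w_i^{\mathrm f}-2w_i^0),\qquad V_i:=\sum_{k=1}^K\|v_i^k-v_i^{k-1}\|^2\le2D^2\log_2\frac{w_i^{\mathrm f}}{w_i^0}.
\]
\end{lemma}
\begin{lemma}\label{lem:edge}
For every edge,
\[
W_e\ge6M^2D^2(\mu_e^{\mathrm f}-2\mu_e^0),\qquad \sum_{k=1}^K\alpha_k\ell_e^k(v_e^k)\le\frac{10MDK}{S}\Big(1+\log_2\frac{\mu_e^{\mathrm f}}{\mu_e^0}\Big).
\]
\end{lemma}

We have $2D^2\sum_iw_i^0=n\Gamma$. Also $12M^2D^2\sum_e\mu_e^0=\Gamma\sum_e2/\Delta_e\le n\Gamma$, because $2/\Delta_e\le1/\deg i+1/\deg j$ for $e=\{i,j\}$. Hence \eqref{eq:energy} gives
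\begin{equation}\label{eq:master}
R+D^2\sum_iw_i^{\mathrm f}+6M^2D^2\sum_e\mu_e^{\mathrm f}\le3n\Gamma .
\end{equation}

\paragraph{The objective.} Clipping changes $\tilde\gamma_i^t$ by at most $\|\tilde\gamma_i^t\|^2/(G\sqrt T)$, whose conditional mean is at most $G/\sqrt T$. Put $\beta'=\beta+GD/\sqrt T$. By \eqref{eq:oracle} and the Lipschitz property,
\[
\E[F_i(u_i^t)-F_i(x_i^*)]\le\E\big[\ip{\gamma_i^t}{u_i^t-x_i^*}+(G+\|\gamma_i^t\|)\,\|u_i^t-u_i^{t-1}\|\big]+\beta'.
\]
The product on the right is at most $\|u_i^t-u_i^{t-1}\|^2/(2\eta)+\frac\eta2(G+\|\gamma_i^t\|)^2$. The last of these terms has mean at most $2\eta G^2=\Gamma/T$. Multiply by $\alpha_k\le1$, sum, and use $R\le3n\Gamma$:
\[
\sum_t\alpha_k\E\gap(u^t)\le4\Gamma+\beta'\sum_t\alpha_k .
\]
Let $A_k=\alpha_1+\dots+\alpha_k$, so that $\theta_k=\alpha_k/A_k$ and $A_K\ge K/2$. Then $x^K=\sum_k\alpha_kv^k/A_K$ is the weighted mean of the $u^t$, and $\sum_t\alpha_k\ge T/2$. By convexity,
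\begin{equation}\label{eq:gapbeta}
\E\gap(x^K)\le\frac{8\Gamma}T+\beta'=\frac{9GD}{\sqrt T}+\beta ,
\end{equation}
which proves \eqref{eq:gap}.

\paragraph{The constraints.} Clipping gives $|\ip{\gamma_i^t}{u_i^t-x_i^*}|\le\Gamma$, so $R\ge-nT\Gamma$. The two sums in \eqref{eq:master} therefore total at most $4nT\Gamma$. Since $\Delta_e\le n$ and $n\ge2$, for every node and edge,
\begin{equation}\label{eq:weights}
\max\{w_i^{\mathrm f}/w_i^0,\ \mu_e^{\mathrm f}/\mu_e^0\}\le4n^2T=2^{\Lambda-1}.
\end{equation}
The compression error at a node is controlled by that node's own movement.

\begin{lemma}\label{lem:track}
For all $i$ and $k$, $\|y_i^k\|\le2D$. Moreover, $\sum_k\|y_i^k\|^2\le8V_i+2D^2$.
\end{lemma}

With Lemma~\ref{lem:node} and \eqref{eq:weights}, this gives $\sum_k\|y_i^k\|^2\le16D^2\Lambda$. Projection on $\X$ does not increase the distance to $x_i^k\in\X$, so $\|x_i^k-z_i^k\|\le\theta_k\|y_i^k\|$. By smoothness, and because $\ell_e^k$ is affine and lies below $g_e$,
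\[
g_e(x_e^k)\le\ell_e^k(x_e^k)+\frac L2\theta_k^2\|y_e^k\|^2\le(1-\theta_k)g_e(x_e^{k-1})+\theta_k\ell_e^k(v_e^k)+\frac L2\theta_k^2\|y_e^k\|^2 .
\]
Multiply by $A_k$ and sum over $k$. We have $A_k(1-\theta_k)=A_{k-1}$, $A_0=0$ and $A_k\theta_k^2\le2/K$. Lemma~\ref{lem:edge} and \eqref{eq:weights} then give
\[
A_K\,g_e(x_e^K)\le\sum_k\alpha_k\ell_e^k(v_e^k)+\frac LK\sum_k\|y_e^k\|^2\le\frac{10MDK\Lambda}{S}+\frac{32LD^2\Lambda}{K}.
\]
Dividing by $A_K\ge K/2$ proves \eqref{eq:viol}. \hfill$\square$

\section{Optimization with few exchanges under Bandit feedback}\label{sec:bandit}
A node now observes each sampled cost only at two points of $\X$. As in \cite{SCDB21}, the domain needs an interior.
\begin{assumption}\label{a:ball}
$\X$ contains a known closed ball with center $y_0$ and radius $r>0$.
\end{assumption}

\subsection{Algorithm: Bandit Feedback}
Run Algorithm~\ref{alg} with $\sqrt{2d}\,G$ in place of $G$, and change only line 6. Put $\tau=1/(2\sqrt T)$, $\zeta=\tau r$ and $u'=(1-\tau)u_i+\tau y_0$. Draw $\varsigma$ uniformly from the unit sphere, and use the two-point estimate \cite{Sha17}
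\begin{equation}\label{eq:two}
\tilde\gamma_i=\frac d{2\zeta}\big(f_i(u'+\zeta\varsigma,\xi_i)-f_i(u'-\zeta\varsigma,\xi_i)\big)\,\varsigma .
\end{equation}
Both query points lie in $\X$ by convexity.

\subsection{Main Result: Bandit Feedback}
\begin{theorem}\label{thm:bandit}
Under A.\ref{a:X}--A.\ref{a:ball}, this algorithm makes $T$ two-point queries per node and has the communication stated in Theorem~\ref{thm:sample}. Its output satisfies \eqref{eq:viol} on every sample path, and
\[
\E\gap(x)\le14\,GD\sqrt{d/T}.
\]
Corollaries~\ref{cor:lip} and~\ref{cor:prox} hold with $14\sqrt{d/T}$ in place of $9/\sqrt T$.
\end{theorem}

\subsection{Convergence analysis}
\begin{lemma}\label{lem:bandit}
The estimate \eqref{eq:two} satisfies \eqref{eq:oracle} with $2dG^2$ in place of $G^2$ and with $\beta=GD/\sqrt T$.
\end{lemma}
The lemma is proved in Appendix~\ref{app:bandit}. The proof of Theorem~\ref{thm:sample} therefore applies, and \eqref{eq:gapbeta} gives $\E\gap(x)\le(9\sqrt{2d}+1)GD/\sqrt T$. The bound \eqref{eq:viol} does not involve $G$. The proofs of the corollaries are unchanged. \hfill$\square$

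\section{Lower bounds}\label{sec:lower}
In this section $\X$ is the ball of diameter $D$ centered at the origin, and $c,C>0$ are universal constants.

The statistical terms are already known to be optimal. On this ball, the minimax error of a single node is $\Omega(GD/\sqrt T)$ with $T$ samples \cite{NY83}, and $\Omega(GD\sqrt{d/T})$ with $T\ge d$ two-point queries \cite{DJWW15}. Two nodes with the same distribution obey the same bounds, since the mean of their outputs solves the single problem with twice the data.

It remains to treat communication. All costs below are deterministic, convex and $G$-Lipschitz. Each node knows its own cost, the graph and all constraints. Local computation and shared randomness are unlimited.

\subsection{Main Result: Rounds and Exchanges}
\begin{theorem}\label{thm:lower}
Let $S,K,B\ge1$. There are constraints satisfying A.\ref{a:cvx}--A.\ref{a:smooth} for which the following hold.
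\begin{enumerate}
\item[(a)] On a path with $4S+1$ nodes, every algorithm with $S$ rounds, whatever its message lengths, has an instance with $\E\gap\ge GD/20$ or $\E\viol\ge MD/(12S)$.
\item[(b)] On a single edge, if $d\ge CK^5B$, every $(K,B)$-algorithm has an instance with
\[
\E\gap\ge\frac{cGD}K\qquad\text{or}\qquad\E\viol\ge c\min\Big\{\frac{LD^2}{K^2},\frac{MD}K\Big\}.
\]
\end{enumerate}
\end{theorem}
Suppose $K$ is at most a small constant times $\sqrt T$. Then \eqref{eq:gap} excludes the first alternative in both parts. So Theorem~\ref{thm:sample} and Corollary~\ref{cor:lip} together give the least possible violation, up to a factor $O(\Lambda)$.

\begin{theorem}\label{thm:lowerprox}
Let every edge carry the constraint $\|x_i-x_j\|\le\rho$, where $0<\rho\le D/6$. Consider algorithms whose output is always feasible, and let $S,K,B\ge1$.
\begin{enumerate}
\item[(a)] If $d\ge2$, there is a network with at most $5(D/\rho)\max\{S,D/\rho\}$ nodes on which every algorithm with $S$ rounds has an instance with $\E\gap\ge cGD\min\{1,D/(\rho S)\}$.
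\item[(b)] There is a path with $n\le D/\rho$ nodes on which, if $d\ge CnK^5B$, every $(K,B)$-algorithm has an instance with $\E\gap\ge cGD\min\{1,D^2/(\rho K)^2\}$.
\end{enumerate}
\end{theorem}

\subsection{Analysis}
\subsubsection{Preliminaries}
After $S$ rounds, the output of a node depends only on the costs within distance $S$ of it. This is all that parts (a) use. Parts (b) rest on the next lemma, proved in Appendix~\ref{app:lower}. Let $\be_1,\dots,\be_d$ be the standard basis, and let $P$ be the projection on the first $d-1$ coordinates.

\begin{lemma}\label{lem:hard}
Consider a path with $n=3m-1$ nodes, and let $\mathcal A$ and $\mathcal B$ be its first and last $m$ nodes. Let $\kappa=\lceil K/m\rceil+3$ and $d\ge CnK^5B$. There is a random pair $h_A,h_B$ of nonnegative, convex, $1$-Lipschitz functions of $Px$ with the following properties.
\begin{enumerate}
\item[(i)] Both vanish at some point $x^\circ=Px^\circ$ with $\|x^\circ\|\le D/4$.
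\item[(ii)] Suppose the costs in $\mathcal A$ are determined by $h_A$, those in $\mathcal B$ by $h_B$, and all other data are fixed. Then, with probability at least $1/2$, the output of any $(K,B)$-algorithm satisfies
\begin{equation}\label{eq:far}
h_A(x_i)+h_B(x_j)+\|P(x_i-x_j)\|\ge\frac D{32\kappa}\qquad\text{for all }i\in\mathcal A,\ j\in\mathcal B .
\end{equation}
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
(a) Index the nodes by $s=-2S,\dots,2S$, and use the constraints $\frac M{\sqrt2}\ip{\be_1}{x_s-x_{s+1}}\le0$. In the first instance, the nodes $s<-S$ have cost $-G\ip{\be_1}{x}$. In the second, the nodes $s>S$ have cost $G\ip{\be_1}{x}$. All other costs are zero. The output of node $0$ has the same law in both instances.

By symmetry assume $\E\ip{\be_1}{x_0}\le0$, and take the first instance. If $\E\viol\le MD/(12S)$, then for every $s<-S$,
\[
\E\ip{\be_1}{x_s}\le2S\cdot\frac{\sqrt2}M\,\E\viol\le\frac D4 .
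\]
The point with all $x_s=\frac D2\be_1$ is feasible. Hence $\E\gap\ge\frac S{4S+1}\cdot\frac{GD}4\ge\frac{GD}{20}$.

(b) Apply Lemma~\ref{lem:hard} with $m=1$, so that $\kappa\le4K$. Let $F_1=Gh_A$, $F_2=Gh_B$ and $g=\psi(\|x_1-x_2\|)$. Here $\psi(s)=Ls^2/4$ until its slope reaches $M/\sqrt2$, and $\psi$ continues linearly from there. This constraint satisfies the assumptions, and $\psi(s)\ge\min\{Ls^2/4,\,Ms/3\}$.

The optimal value is zero by (i). By (ii),
\[
\frac2G\,\E\gap+\E\|x_1-x_2\|\ge\frac D{64\kappa}
\]
on average over instances, and so for some instance. One of the two terms is at least half of the right side. Jensen's inequality gives $\E\viol\ge\psi(\E\|x_1-x_2\|)$, and the claim follows. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:lowerprox}}
(a) Let $m=\lfloor D/\rho\rfloor$. By adding idle rounds we may assume $S\ge m$. Let $o_a$, $a\in\mathbb Z_m$, be the vertices of a regular $m$-gon of side $\rho$, centered at the origin in the first two coordinates. Put $t_a=(o_{a+1}-o_a)/\rho$. Then
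\[
\|o_a\|\le\frac{m\rho}4\le\frac D4,\qquad \|t_a-t_{a-1}\|\le\frac{2\pi}m,\qquad \sum_a\ip{t_a}{\be_1}^2=\frac m2 .
\]
The nodes are the pairs $(s,a)$ with $|s|\le2S$, so $n=(4S+1)m$. Join $(s,a)$ to $(s',a+1)$ whenever $|s-s'|\le1$, and call $\rho-\ip{t_a}{x_{s',a+1}-x_{s,a}}$ the \emph{slack} of this edge. At a feasible point all slacks are nonnegative. Their sum $\Sigma(x)$ is affine, and its gradient at any node has norm at most $6\pi/m$. Define
\[
\phi_s(x)=\sum_a\ip{t_a}{\be_1}\ip{t_a}{x_{s,a}-o_a}.
\]
The number $\ip{t_a}{x_{s+1,a}-x_{s,a}}$ is the difference of the slacks of the edges that join $(s+1,a)$ and $(s,a)$ to $(s,a+1)$. Different pairs $(s,a)$ use different edges. Thus $|\phi_s-\phi_0|\le\Sigma$ at feasible points.

Consider the two instances with affine costs given by
\[
nF_\pm(x)=\frac{Gm}{20}\Big(\Sigma(x)\mp\frac1S\sum_{s=S+1}^{2S}\phi_s(x)\Big).
\]
Each local cost is $G$-Lipschitz, because $6\pi/m+1/S\le20/m$. At feasible points $nF_\pm\ge\mp\frac{Gm}{20}\phi_0$. The value of $\phi_0$ at the output has the same law in both instances, so $\E F\ge0$ in one of them.

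On the other hand, $x_{s,a}=o_a\pm\frac D4\be_1$ is feasible, with $\Sigma=0$ and $\phi_s=\pm mD/8$. Therefore, in that instance,
\[
\E\gap\ge\frac{Gm^2D}{160n}\ge\frac{GDm}{800S}.
\]

(b) Apply Lemma~\ref{lem:hard} with $m=\lfloor D/(6\rho)\rfloor$, so that $\kappa\le4+12\rho K/D$. Nodes in $\mathcal A$ have cost $\frac G2(h_A(x)+\ip{\be_d}{x})$, nodes in $\mathcal B$ have cost $\frac G2(h_B(x)-\ip{\be_d}{x})$, and the rest have cost zero. Pair each $i\in\mathcal A$ with $j=i+2m-1\in\mathcal B$, and put $W=(2m-1)\rho\le D/3$.

The point $x_i=x^\circ+(i-\frac{n+1}2)\rho\,\be_d$ lies in $\X^n$ and is feasible. There each pair has total cost $-GW/2$. For any feasible output, with $\sigma=\|P(x_i-x_j)\|$,
\[
\ip{\be_d}{x_j-x_i}\le\sqrt{W^2-\sigma^2}\le W-\sigma^2/D .
\]
So the cost of a pair exceeds $-GW/2$ by at least $\frac G2(h_A(x_i)+h_B(x_j)+\sigma^2/D)\ge0$. On the event \eqref{eq:far}, this is at least $\frac G{8D}(D/(32\kappa))^2$. There are $m\ge n/3$ pairs, and hence $\E\gap\ge cGD/\kappa^2$. \hfill$\square$

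\begin{thebibliography}{99}\small
\bibitem{KSR17} A. Koppel, B. M. Sadler, and A. Ribeiro, ``Proximity without consensus in online multiagent optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{CB20} X. Cao and T. Ba\c{s}ar, ``Decentralized multi-agent stochastic optimization with pairwise constraints and quantized communications,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{SCDB21} N. Singh, X. Cao, S. Diggavi, and T. Ba\c{s}ar, ``Decentralized multi-task stochastic optimization with compressed communications,'' arXiv:2112.12373, 2021.
\bibitem{LLZ20} G. Lan, S. Lee, and Y. Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' \emph{Math. Program.}, vol. 180, 2020.
\bibitem{SBBLM18} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' \emph{NeurIPS}, 2018.
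\bibitem{AS15} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' \emph{NeurIPS}, 2015.
\bibitem{YN17} H. Yu and M. J. Neely, ``A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{WWKS18} W. Wang, J. Wang, M. Kolar, and N. Srebro, ``Distributed stochastic multi-task learning with graph regularization,'' arXiv:1802.03830, 2018.
\bibitem{LKAF25} Y. Lin, Y. Kuang, A. Alacaoglu, and M. P. Friedlander, ``Decentralized optimization with topology-independent communication,'' arXiv:2509.14488, 2025.
\bibitem{NVC22} R. Nassif, S. Vlaski, M. Carpentiero, V. Matta, M. Antonini, and A. H. Sayed, ``Quantization for decentralized learning under subspace constraints,'' arXiv:2209.07821, 2022.
\bibitem{YNRG26} D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, ``Decentralized optimization with mixed affine constraints,'' arXiv:2602.04479, 2026.
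\bibitem{HCYY22} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' \emph{NeurIPS}, 2022.
\bibitem{Tyu26} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{AK20} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222, 2020.
\bibitem{ZL22} Z. Zhang and G. Lan, ``Solving convex smooth function constrained optimization is almost as easy as unconstrained smooth optimization,'' arXiv:2210.05807, 2022.
\bibitem{GN15} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol. 31, 2015.
\bibitem{She17} J. Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' \emph{STOC}, 2017.
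\bibitem{Lan15} G. Lan, ``Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization,'' \emph{Math. Program.}, vol. 149, 2015.
\bibitem{RS13} A. Rakhlin and K. Sridharan, ``Optimization, learning, and games with predictable sequences,'' \emph{NeurIPS}, 2013.
\bibitem{ENV21} A. Ene, H. L. Nguyen, and A. Vladu, ``Adaptive gradient methods for constrained convex optimization and variational inequalities,'' \emph{AAAI}, 2021.
\bibitem{KSJ19} A. Koloskova, S. U. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' \emph{ICML}, 2019.
\bibitem{NW93} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{NDP11} D. Nanongkai, A. Das Sarma, and G. Pandurangan, ``A tight unconditional lower bound on distributed random walk computation,'' \emph{PODC}, 2011.
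\bibitem{SCJ18} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' \emph{NeurIPS}, 2018.
\bibitem{Sha17} O. Shamir, ``An optimal algorithm for bandit and zero-order convex optimization with two-point feedback,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2017.
\bibitem{NY83} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{DJWW15} J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, ``Optimal rates for zero-order convex optimization: The power of two function evaluations,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{FKM05} A. D. Flaxman, A. T. Kalai, and H. B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' \emph{SODA}, 2005.
\end{thebibliography}

\appendix
\section{Technical Details from Section~\ref{sec:sample}}\label{app:sample}

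\begin{proof}[Proof of Fact~\ref{fact:queue}]
Projection on $[0,\infty)$ gives $c'Q'=Q'(Q'-Q)$ and $c(\lambda-Q')\ge(\lambda-Q)(\lambda-Q')$. Hence
\begin{align*}
2\lambda c'&=2c'Q'+2c(\lambda-Q')+2(c'-c)(\lambda-Q')\\
&\ge2Q'(Q'-Q)+2(\lambda-Q)(\lambda-Q')-(c'-c)^2-(\lambda-Q')^2\\
&=Q'^2-Q^2+(\lambda-Q)^2-(c'-c)^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:node}]
Drop the index $i$. Let $w^k$ be the weight after epoch $k$, and put
\[
\delta_k=\|v^k-v^{k-1}\|^2,\qquad \Phi_k=w^k\big(D^2+\|v^k-x^*\|^2\big).
\]
Since $w^k-w^{k-1}=w^{k-1}\delta_k/(2D^2)$ and $\|v^k-x^*\|\le D$,
\[
\Phi_k-\Phi_{k-1}\le w^{k-1}\big(\delta_k+\|v^k-x^*\|^2-\|v^{k-1}-x^*\|^2\big).
\]
By Fact~\ref{fact:mean}, the right side is at most the contribution of epoch $k$ to $W$. So $W\ge\Phi_K-\Phi_0\ge D^2(w^{\mathrm f}-2w^0)$.

For the second claim, $\log_2(1+s/2)\ge s/2$ on $[0,1]$. Applying this with $s=\delta_k/D^2$ gives $\log_2(w^{\mathrm f}/w^0)\ge\sum_k\delta_k/(2D^2)$.
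\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Drop the index $e$. Consider block $s$ of epoch $k$. Let $Q$ be the queue at its start, let $Q'=[Q+c']_+$, and let $\delta=\|\bar u^s-\bar u^{s-1}\|$. Since $\ell^k(x^*)\le g(x^*)\le0$, \eqref{eq:round} gives
\[
\alpha_k\ip{\nabla g(z^k)}{\bar u^s-x^*}=\alpha_k\big(\ell^k(\bar u^s)-\ell^k(x^*)\big)\ge c'.
\]
The numbers $c$ and $c'$ use the same linearization, so $|c'-c|\le M\delta+2MD/S$. By Fact~\ref{fact:queue},
\[
\lambda c'\ge\tfrac12(Q'^2-Q^2)-M^2\delta^2-4M^2D^2/S^2 .
\]
Now use $\lambda\ge0$ and Fact~\ref{fact:mean}. The terms $M^2\delta^2$ cancel, and the block contributes to $W$ at least
\[
\mu\Big[\tfrac12(Q'^2-Q^2)+M^2\big(\|\bar u^s-x^*\|^2-\|\bar u^{s-1}-x^*\|^2\big)-\frac{4M^2D^2}{S^2}\Big].
\]

Cut the sequence of blocks into \emph{phases} after each doubling of $\mu$; the last phase may be empty. Each phase starts with $Q=0$ and has constant $\mu$. Within it, the differences above telescope. Since $\X^2$ has squared diameter at most $2D^2$, a phase contributes at least $\mu(\frac12Q_{\rm end}^2-6M^2D^2)$, where $Q_{\rm end}$ is its last value of $Q'$.

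A phase that ends in a doubling has $Q_{\rm end}>6MD$, and so contributes at least $12\mu M^2D^2$. The weights of these phases sum to $\mu^{\mathrm f}-\mu^0$. Therefore
\[
W\ge12M^2D^2(\mu^{\mathrm f}-\mu^0)-6M^2D^2\mu^{\mathrm f}=6M^2D^2(\mu^{\mathrm f}-2\mu^0).
\]

For the second claim, $\ell^k(\bar u^s)\le g(\bar u^s)\le g(x^*)+\sqrt2MD$, so $c'\le2MD$. As $Q'\ge Q+c'$, the sum of $c'$ over a phase is at most $Q_{\rm end}\le8MD$. There are $1+\log_2(\mu^{\mathrm f}/\mu^0)$ phases, and rounding adds at most $2MD$ over all blocks. Since $\ell^k$ is affine,
\[
\frac SK\sum_k\alpha_k\ell^k(v^k)=\sum_{s=1}^S\alpha_k\ell^k(\bar u^s)\le10MD\Big(1+\log_2\frac{\mu^{\mathrm f}}{\mu^0}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Drop the index $i$. Let $r^k=y^k-q^k$, with $r^0=r^{-1}=0$. Let $b_k=(k-1)/k$ for $k\ge1$ and $b_0=0$, so that $b_k=(1-\theta_k)\theta_{k-1}/\theta_k$ for $k\ge1$. The updates give
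\[
x^k-\hat x^k=\theta_kr^k,\qquad \hat x^k=(1-\theta_k)\hat x^{k-1}+\theta_k\hat v^k .
\]
Comparing with the recursion for $x^k$ yields $v^k-\hat v^k=r^k-b_kr^{k-1}$. Hence
\[
y^k=b_kr^{k-1}+v^k-\hat v^{k-1}=(v^k-v^{k-1})+(1+b_k)r^{k-1}-b_{k-1}r^{k-2},
\]
and $\|y^k\|\le\|v^k-v^{k-1}\|+2\|r^{k-1}\|+\|r^{k-2}\|$. By \eqref{eq:quant} and induction, $\|y^k\|\le D+3\cdot\frac{2D}6=2D$.

Let $Y^2=\sum_k\|y^k\|^2$. By \eqref{eq:quant}, $(\sum_k\|r^k\|^2)^{1/2}\le(Y+D)/6$. Minkowski's inequality gives $Y\le\sqrt V+(Y+D)/2$. Thus $Y^2\le(2\sqrt V+D)^2\le8V+2D^2$.
\end{proof}

\section{Technical Details from Section~\ref{sec:bandit}}\label{app:bandit}
\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
By the divergence theorem \cite{FKM05}, $\E\tilde\gamma_i=\E\nabla F_i(y)$, where $y$ is uniform in the ball of radius $\zeta$ around $u'$. Such a point has the form $(1-\tau)u_i+\tau y'$ with $y'\in\X$, so $\|y-u_i\|\le\tau D$. Convexity and the Lipschitz property give
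\[
\ip{\nabla F_i(y)}{u_i-x_i^*}\ge F_i(y)-F_i(x_i^*)-G\tau D\ge F_i(u_i)-F_i(x_i^*)-2G\tau D .
\]
This proves the claim about $\beta$.

For the second moment, let $d\ge2$, fix $\xi_i$, and put $\varphi(\varsigma)=f_i(u'+\zeta\varsigma,\xi_i)$. This function is Lipschitz on the sphere. Wherever it is differentiable, its spherical gradient is $\zeta$ times the tangential part of any subgradient. The Poincar\'e inequality on the unit sphere has constant $1/(d-1)$, so
\[
\E_\varsigma\|\tilde\gamma_i\|^2\le\frac{d^2}{\zeta^2}\operatorname{Var}\varphi\le\frac{d^2}{d-1}\,\E_\varsigma\|\nabla f_i(u'+\zeta\varsigma,\xi_i)\|^2 .
\]
Averaging over $\xi_i$ gives at most $2dG^2$. If $d=1$, then $\tilde\gamma_i$ lies between the subgradients at the two query points, so $\E\tilde\gamma_i^2\le2G^2$.
\end{proof}

\section{Technical Details from Section~\ref{sec:lower}}\label{app:lower}
We need the pointer-chasing bound of \cite{NW93} for simultaneous messages and very small success probability, so we include a proof. Let $\pi_1,\dots,\pi_k:[N]\to[N]$ be independent uniformly random maps. Alice holds those with odd index and Bob holds the rest. Put $p_0=1$ and $p_j=\pi_j(p_{j-1})$.

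\begin{fact}\label{fact:pointer}
Suppose that in each of $k-1$ rounds both players simultaneously send $H$ bits. Any guess computed from the transcript equals $p_k$ with probability at most $k\upsilon$, where $\upsilon=\sqrt{k(2H+\log_2N)/N}$.
\end{fact}
\begin{proof}
Fix the randomness of the protocol. Let $E_j$ consist of $p_1,\dots,p_j$ and the messages of the first $j$ rounds. Each value of $E_j$ is a product event in the two inputs, so they are independent given $E_j$. Let $\varepsilon_j$ be the expected total variation distance from uniform of the law of $p_{j+1}$ given $E_j$. Then $\varepsilon_0=0$. We show that $\varepsilon_{j+1}\le\varepsilon_j+\upsilon$.

Say Alice holds $\pi_{j+1}$; the other case is symmetric. Let $Z$ be Bob's message in round $j+1$. Let $\delta(q)\in[0,1]$ be the distance from uniform of the law of $\pi_{j+2}(q)$ given $(E_j,Z)$. The values of $\pi_{j+2}$ are independent, so their mutual informations with $(E_j,Z)$ sum to at most the entropy of $(E_j,Z)$. That entropy is at most $k(2H+\log_2N)$ bits. By the inequalities of Pinsker and Jensen, $\E\frac1N\sum_q\delta(q)\le\upsilon$.

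Now condition also on Alice's whole input. This determines $E_{j+1}$ and leaves the law of Bob's input unchanged, so $\varepsilon_{j+1}\le\E\delta(p_{j+1})$ by convexity. Given $E_j$, the pointer $p_{j+1}$ is independent of $Z$. Hence $\E\delta(p_{j+1})\le\varepsilon_j+\upsilon$.

The guess is a function of $E_{k-1}$. It is therefore correct with probability at most $1/N+(k-1)\upsilon\le k\upsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
\emph{The functions.} Set
\[
k=\kappa-1,\qquad \chi=\frac1{64\kappa^2},\qquad N=\Big\lfloor\frac{e^{\chi^2(d-1)/4}}{\kappa}\Big\rfloor,\qquad b=\frac D{4\sqrt{2\kappa}} .
\]
Fix unit vectors $a_{j,q}\in\R^{d-1}$, for $0\le j\le k$ and $q\in[N]$, whose pairwise inner products are at most $\chi$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Any signed sum of at most $\kappa$ distinct such vectors has norm at most $\sqrt{2\kappa}$. Define
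\[
\varphi_0(x)=\Big[b-\ip{a_{0,1}}{x}-\frac b{4\kappa}\Big]_+,\qquad
\varphi_j(x)=\max_{q\in[N]}\Big[\ip{a_{j-1,q}-a_{j,\pi_j(q)}}{x}-\frac b{4\kappa}\Big]_+\quad(1\le j\le k),
\]
\[
h_A=\frac1{\sqrt{2\kappa}}\sum_{j\text{ odd}}\varphi_j,\qquad h_B=\frac1{\sqrt{2\kappa}}\sum_{j\text{ even}}\varphi_j .
\]
These functions are convex and nonnegative. Each is a maximum of affine functions whose slopes use every layer $j$ at most once, so each is $1$-Lipschitz. Alice's maps determine $h_A$, and Bob's determine $h_B$.

Let $x^\circ=b\sum_{j=0}^ka_{j,p_j}$. Then $\|x^\circ\|\le D/4$, and $\ip{a_{j,q}}{x^\circ}$ is within $b\kappa\chi\le b/(8\kappa)$ of $b\mathbf 1\{q=p_j\}$. So every $\varphi_j$ vanishes at $x^\circ$, which proves (i).

\emph{A good output reveals the last pointer.} Suppose \eqref{eq:far} fails for the outputs $x$ and $x'$ of some nodes in $\mathcal A$ and $\mathcal B$. Let $x_{(j)}$ be $x$ for odd $j$ and $x'$ for even $j$. Taking $q=p_{j-1}$ in $\varphi_j$ gives
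\[
\ip{a_{j,p_j}}{x_{(j)}}\ge\ip{a_{j-1,p_{j-1}}}{x_{(j-1)}}+(-1)^{j-1}\ip{a_{j-1,p_{j-1}}}{x-x'}-\frac b{4\kappa}-\varphi_j(x_{(j)}).
\]
Sum over $j$ and use $\varphi_0$. Since $\sqrt{2\kappa}\cdot D/(32\kappa)=b/4$,
\[
\ip{a_{k,p_k}}{x_{(k)}}\ge\frac{3b}4-\sqrt{2\kappa}\,\big(h_A(x)+h_B(x')+\|P(x-x')\|\big)\ge\frac b2 .
\]
Call $\{q:\ip{a_{k,q}}{y}\ge b/2\}$ the \emph{list} of a point $y\in\X$. If it has $J$ elements, summing them gives $Jb/2\le\frac D2\sqrt{J+J^2\chi}$, so $J\le64\kappa$. Thus, whenever \eqref{eq:far} fails, $p_k$ belongs to one of $m$ short lists on the side that holds $\pi_k$.

\emph{Removing the other rounds.} Modify the algorithm as follows. Using shared randomness, guess all traffic outside the exchanges, uniformly among its at most $2^{nB}$ values. Each node acts as though it had received the guessed messages, and sends only in the exchanges. For every input and every choice of the original randomness, the guess is correct with probability at least $2^{-nB}$. In that case the execution is the original one.

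\emph{Simulation by two players.} The sets $\mathcal A$ and $\mathcal B$ are at distance $m$. Consider $m$ consecutive exchanges, and suppose both players know all earlier messages. By induction on $s$, Alice can compute what any node at distance at least $s$ from $\mathcal B$ sends in the $s$-th of these exchanges. She can therefore compute all that $\mathcal A$ sends in them, and Bob can do the same for $\mathcal B$. They swap these messages in one simultaneous round of $H=2m^2d^2$ bits. Both can then compute the messages of the remaining nodes.

After $\lceil K/m\rceil=k-2$ such rounds, each player knows the outputs on their side. In one more round, the holder of $\pi_k$ announces a random element of the union of the $m$ lists on that side. By Fact~\ref{fact:pointer} and $\log_2N\le d$,
\[
\Pr[\eqref{eq:far}\text{ fails}]\le2^{nB}\cdot64\kappa m\cdot k\upsilon\le\frac{150\,\kappa^{5/2}m^2d\,2^{nB}}{\sqrt N}.
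\]
Finally, $\kappa\le4K$ and $N=\lfloor\kappa^{-1}\exp(2^{-14}(d-1)/\kappa^4)\rfloor$. The right side is therefore at most $1/2$ when $d\ge CnK^5B$ with $C$ large enough. This proves (ii).
\end{proof}

\end{document}
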